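# How Well Can a Well-Conditioned Architecture Generalize? Sharp Lower Bounds for Training-Free Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free *neural architecture search* (NAS) often favors architectures whose *neural tangent kernel* (NTK) has a small condition number $\kappa$. Shu et al. (2022) support this preference with a generalization gap of $\mathcal O(\kappa/\mathcal M)$, where $\mathcal M$ is a gradient-based metric. We show that, in the same kernel regime, a small condition number *prevents* generalization. Specifically, *(a)* we prove a distribution-free variance inequality for combinations of training gradients, which bounds the test error from below using the smallest NTK eigenvalue. *(b)* We deduce that if $\kappa\le\kappa_0$ with probability tending to one, where $\kappa_0\ge2$, then gradient descent retains at least a fraction $1/\kappa_0^2$ of its initial test error, up to a vanishing term. This holds for every architecture, every data distribution with bounded initial residuals and every stopping rule. *(c)* We construct a search space that attains this bound, including its constant, and that the objective of Shu et al. ranks in exactly the reverse order.

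## 1 Introduction

Training-free NAS scores candidate architectures at initialization and so avoids the cost of training them [2, 3]. Shu et al. [1] have unified several such scores through the bound
$$\mathcal L_{\mathcal D}(f_t)\le \mathcal L_S(f_t)+\mathcal O(\kappa/\mathcal M), \tag{1}$$
which relates the test and training errors after $t$ steps of gradient descent. They specialize it to search spaces with bounded $\kappa$, and they derive from it the objective of their *hybrid NAS* (HNAS).

The notation in (1) hides a factor $\sqrt m$, where $m$ is the sample size, and this leaves three questions open. Firstly, can the gap be made to vanish for bounded $\kappa$, at least for favorable architectures and data? Secondly, if it cannot, what is the best error compatible with a given $\kappa$? Thirdly, does the ranking suggested by (1) survive in a tight bound?

We answer all three. A variance inequality (Sec. 4.1) yields a lower bound on the test error for each individual target (Sec. 4.2). From it we obtain a floor of $1/\kappa^2$ times the initial error (Sec. 4.3). Because the floor holds for *every* learning problem in this setting, no further assumption on the architecture or the data can remove it. Lastly, we show that the floor is attained and examine the consequences for HNAS (Sec. 5).

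## 2 Related Works

Xiao et al. [4] have identified a tension between NTK conditioning and generalization in the large-depth limit of particular wide networks. Much earlier, Schaback [5] proved an uncertainty relation between conditioning and error in kernel interpolation. His error is the worst case over a function class, so a particular target may still be learned well. For exact interpolation, the classical leave-one-out residuals $(K^{-1}\hat y)_i/(K^{-1})_{ii}$ [6] have squared sum at least $|\hat y|^2/\kappa^2$. This already suggests our floor at convergence, but it says nothing about early stopping, which can greatly reduce the test error.

In high dimensions, kernel interpolation is known to regularize itself [7, 8]. Mei et al. [8] have derived lower bounds for fixed targets under hypercontractivity and spectral conditions. Tsigler and Bartlett [9] bound the bias from below for sub-Gaussian features, on average over random signs of the target. Gavrilopoulos et al. [10] treat fixed targets for a class of designs that includes the Gaussian one. Barzilai and Shamir [11] obtain upper bounds under mild assumptions, while the lower bounds of [12, 13] are driven by label noise.

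To our knowledge, ours are the first lower bounds for a fixed target and an arbitrary stopping time that assume only the conditioning of the kernel matrix. The proof borrows the minor expansion underlying determinantal point processes [14] and the pattern of the Cramér–Rao argument. The example in Sec. 5 uses the familiar signal-plus-spike structure of benign overfitting [9, 12].

## 3 Notations and Backgrounds

### 3.1 Neural Tangent Kernel

Let $z_i=(x_i,y_i)$, $i\ge1$, be i.i.d. from $\mathcal D$, and let the first $m$ points form the training set $S$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal D)$. On operators, $\|\cdot\|$ is the operator norm.

Fix an architecture and its initialization $\theta_0$, and define
$$f_0=f(\cdot,\theta_0),\qquad \phi(x)=\nabla_\theta f(x,\theta_0),\qquad \hat y(z)=y-f_0(x).$$
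A subscript $i$ denotes evaluation at $z_i$. The test error is $\mathcal L_{\mathcal D}(f)=\mathbb E(f(x)-y)^2/2$, and its initial value is $\mathcal L_0=\|\hat y\|^2/2$. Throughout, we assume $\mathbb E|\phi|^2<\infty$ and $0<\mathcal L_0<\infty$.

The NTK matrix [15] of the first $j$ points is the Gram matrix $K_j$ of $\phi_1,\dots,\phi_j$. We set $\kappa=\lambda_{\max}(K_m)/\lambda_{\min}(K_m)$, with $\kappa=\infty$ if $K_m$ is singular. The NTK operator on $L^2(\mathcal D)$ is $Tg=\phi^\top\mathbb E[g\phi]$, and $\|T\|=\|\mathbb E\phi\phi^\top\|$.

We analyze the linearized network, on which the proof of (1) also rests. A trained model is called *admissible* if
$$f=f_0+\phi^\top w,\qquad w=\sum_{i\le m}\beta_i\phi_i,\qquad |w|^2\le\sum_{i\le m}\beta_i\hat y_i. \tag{2}$$
When $K_m$ is invertible, gradient descent with learning rate $\eta\le m/\lambda_{\max}(K_m)$ gives $\beta=K_m^{-1}F\hat y$, where $F=I-(I-\eta K_m/m)^t$. Since $F$ commutes with $K_m$ and $F^2\preceq F$, every iterate is admissible, as is the limit. Both $\eta$ and $t$ may depend on the data, or even on $\mathcal D$. Gradient flow and ridge regression are admissible for the same reason.

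If a network stays within $\zeta$ of its linearization in $L^2(\mathcal D)$, as in the wide regime of [16], then $\sqrt{2\mathcal L_{\mathcal D}}$ changes by at most $\zeta$, and our bounds transfer with this loss.

### 3.2 Training-Free Metrics and HNAS

We use two of the metrics in [1],
$$\mathcal M_{\rm Grad}=\Big|\frac1m\sum_{i\le m}\hat y_i\phi_i\Big|,\qquad \mathcal M_{\rm Trace}=\sqrt{\operatorname{tr}K_m/m}.$$
Given a metric $\mathcal M$, HNAS repeatedly chooses hyperparameters $(\mu,\nu)$ and trains the architecture minimizing
$$\kappa/\mathcal M+\mu(\mathcal M^2-\nu)^{2t}. \tag{3}$$
It then returns the best architecture that it has trained.

## 4 Theoretical Analyses of Well-Conditioned Architectures

### 4.1 A Variance Inequality for Combinations of Gradients

For $\lambda>0$ and an integer $k\ge1$, let
$$N=\Big(1+\frac1k\Big)^2\,\frac{m+k}{\lambda}. \tag{4}$$
Thus $N=4(m+1)/\lambda$ when $k=1$, and $N=(1+\mathcal O(m^{-1/2}))\,m/\lambda$ when $k=\lceil\sqrt m\rceil$.

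**Theorem 1.** *Let $\beta\in\mathbb R^m$ be a random vector that vanishes unless $K_{m+k}\succeq\lambda I$, and let $w=\sum_{i\le m}\beta_i\phi_i$. If $\mathbb E|w|^2<\infty$, then for every $g\in L^2(\mathcal D)$,*
$$\mathbb E\sum_{i\le m}\beta_i\,g(z_i)\le\|g\|\sqrt{N\;\mathbb E|w-\mathbb Ew|^2}.$$

Appendix A.1 contains the proof. In words, if the coefficients correlate with any fixed function of the data, then the learned weights must fluctuate from one training set to another.

The natural argument would compare two independent training sets. That requires conditioning on $2m$ points, which fails whenever the model has fewer than $2m$ parameters. Theorem 1 needs only one extra point, and its constant is asymptotically optimal once $1\ll k\ll m$. This will let us work with the training set's own condition number.

### 4.2 A Lower Bound Induced by the Smallest Eigenvalue

**Theorem 2.** *Let $G$ be an event of probability at least $1-\delta$ on which $K_{m+k}\succeq\lambda I$ and $f$ is admissible. Let $\mathcal E=\mathbb E[\mathbf 1_G\,\mathcal L_{\mathcal D}(f)]$ and $v=\mathbb E[\hat y\phi]$. Then*
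$$\sqrt{\mathcal E/\mathcal L_0}+\delta\ \ge\ \min\Big\{\frac12,\ \frac1{1+N|v|^2/(2\mathcal L_0)}\Big\}. \tag{5}$$
*Moreover, for every nonzero $g\in L^2(\mathcal D)$,*
$$\sqrt{2\mathcal E}+\delta\|\hat y\|\ \ge\ \frac{\langle g,\hat y\rangle}{\|g\|+N\|Tg\|}. \tag{6}$$

The proof is in Appendix A.2. Since $|v|\le\mathbb E\mathcal M_{\rm Grad}$, inequality (5) gives the gradient norm a rigorous role: a large value is *necessary* for a small test error. The relevant quantity, however, is its size relative to $\sqrt{\lambda/m}$. Raising the smallest eigenvalue therefore raises the floor.

Inequality (6) identifies what cannot be learned. Let $g$ be the projection of $\hat y$ onto the eigenspaces of $T$ with eigenvalues at most $\tau$. The right side is then at least $\|g\|/(1+N\tau)$, so the test error contains essentially all the target energy at eigenvalues far below $\lambda/m$. For admissible models, this gives an approximation barrier of the kind in [8] without hypercontractivity or a spectral gap.

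### 4.3 Concrete Limits in Terms of the Condition Number

We first record a consequence that holds at every sample size.

**Corollary 1.** *Assume $|\phi|^2\le\Lambda$ almost surely. Let $G$ be an event of probability at least $1-\delta$ on which $\lambda I\preceq K_{m+1}\preceq\Lambda I$ and $f$ is admissible. Then*
$$\mathbb E[\mathbf 1_G\,\mathcal L_{\mathcal D}(f)]\ge\Big(\frac{\lambda}{15\Lambda}-\delta\Big)_+^2\,\mathcal L_0 .$$

Our main result has the optimal constant and uses exactly the $\kappa$ of (1). It needs no bound on the gradients, and the scale of the NTK matrix may be random. The assumption $|\hat y|\le1$ corresponds to the assumption in [1] that labels and initial outputs lie in $[0,1]$.

**Theorem 3.** *There is a universal constant $C$ with the following property. Assume $|\hat y|\le1$ almost surely and $\kappa_0\ge2$. Let $G$ be an event of probability at least $1-\delta$ on which $\kappa\le\kappa_0$ and $f$ is admissible. Then*
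$$\mathbb E[\mathbf 1_G\,\mathcal L_{\mathcal D}(f)]\ \ge\ \Big(\frac1{\kappa_0}-\delta\Big)_+^2\,\mathcal L_0-Cm^{-1/4}. \tag{7}$$

The two statements are proved in Appendices A.3 and A.4. Notably, $G$ may include the event $\{\mathcal L_{\mathcal D}(f)\le B\}$. Hence, if the guarantee $\mathcal L_{\mathcal D}(f)\le B$ holds together with $\kappa\le\kappa_0$ with probability $1-\delta$, then $B$ is at least the right side of (7).

This settles the first question of Sec. 1. When $\kappa\le\kappa_0$, gradient descent drives the training error to zero. As $m\to\infty$ and $\delta\to0$, the expected gap at convergence therefore stays above $\mathcal L_0/\kappa_0^2-o(1)$, whatever the value of $\mathcal M$.

## 5 Tightness and Consequences for Hybrid NAS

Let $m\ge2$. Draw $J$ uniformly from $\{1,\dots,m^3\}$ and $s,s'$ uniformly from $\{\pm1\}$, all independently. With $\mathbf e_J$ denoting a standard basis vector, the input is the unit vector $x=(\mathbf e_J,s,s')/\sqrt3$ and the label is $y=(1+s)/2$.

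For $c\ge1$ and $\lambda>0$, let $\mathcal A_{c,\lambda}$ be the architecture with two parallel linear branches
$$f(x,\theta)=\tfrac12+\phi(x)^\top(\theta-\theta_0),\qquad \phi(x)=\sqrt\lambda\,\Big(\mathbf e_J,\ \sqrt{(c-1)/m}\;s\Big).$$
Let $\mathcal A'_{c,\lambda}$ be the same architecture with $s'$ in place of $s$.

**Theorem 4.** *With probability at least $1-1/m$, the following hold for all $c$ and $\lambda$.*

*(a) The architecture $\mathcal A_{c,\lambda}$ has $\kappa=c$, and gradient descent converges to a model with*
$$\mathcal L_{\mathcal D}=(1+m^{-2})\,\mathcal L_0/\kappa^2.$$

*(b) The architecture $\mathcal A'_{c,\lambda}$ has the same NTK spectrum, but $\mathcal L_{\mathcal D}\ge\mathcal L_0$ at all times.*

*(c) For $\mathcal M\in\{\mathcal M_{\rm Grad},\mathcal M_{\rm Trace}\}$, there is a deterministic choice $\lambda(c)\le1$ with the following property. On the family $\{\mathcal A_{c,\lambda(c)}\}$, for every $(\mu,\nu)$, the objective (3) is strictly increasing in $c$, while the final test error is strictly decreasing in $c$.*

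The proof is in Appendix A.5. Part (a) shows that neither the exponent nor the leading constant in (7) can be improved. Part (b) shows that no upper bound depending only on the NTK spectrum can promise any progress from initialization. By part (c), on any finite pool from this family, every query of HNAS selects the worst architecture, regardless of the search budget.

## 6 Conclusion & Discussion

For $\kappa\ge2$, the best test error compatible with condition number $\kappa$ is asymptotically $\mathcal L_0/\kappa^2$. This value decreases with $\kappa$ and does not depend on $\mathcal M$. The bound (1) therefore cannot be sharpened into a vanishing guarantee for well-conditioned architectures, even on favorable data.

Our results concern the kernel regime and the condition number of the whole training set, which is at least that of a mini-batch. They do not contradict the correlations measured in [1], since the architectures in a benchmark may lie far above the floor. They show that such correlations depend on the search space, and that a search which keeps reducing $\kappa$ must eventually give up accuracy.

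## Appendix A: Proofs

We write $[l]=\{1,\dots,l\}$. For a matrix $K$, the matrix $K_{-U}$ is obtained by deleting the rows and columns in $U$. An empty determinant equals $1$.

### A.1 Proof of Theorem 1

#### A.1.1 A Deterministic Inequality for Dual Vectors

In a linearly independent family, the *dual vector* of $\phi_i$ is the vector $e_i$ in the span of the family with $e_i^\top\phi_j=\mathbf 1\{i=j\}$. It equals $p/|p|^2$, where $p$ is the component of $\phi_i$ orthogonal to the other members. The Gram matrix of the dual vectors is the inverse of the Gram matrix of the family.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_l$, $l\ge2$, be arbitrary vectors with Gram matrix $K$, and let $P=\{i:K_{-i}\succeq\lambda I\}$. For distinct $i,j\in P$, let $e_i^{-j}$ be the dual vector of $\phi_i$ after $\phi_j$ is deleted. For $g\in\mathbb R^l$, define*
$$a=\begin{cases}g^\top K^{-1}g&\text{if }K\succeq\lambda I,\\0&\text{otherwise,}\end{cases}\qquad b=\sum_{i,j\in P,\ i\ne j}g_ig_j\,(e_i^{-j})^\top e_j^{-i}.$$
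*Then $a+b\le|g|^2/\lambda$.*

*Proof.* By rescaling the vectors, assume $\lambda=1$. Put $q_V=\det (K-I)_{-V}$ for $V\subseteq[l]$. Expanding in principal minors gives
$$\det K_{-U}=\sum_{V\supseteq U}q_V.$$
For $i,j\in P$, let $D_{ij}=\det K_{-\{i,j\}}>0$ and $d_i=D_{ii}=\det K_{-i}$. For any $x\in\mathbb R^P$,
$$x^\top Dx=\sum_Vq_V\Big(\sum_{i\in V\cap P}x_i\Big)^2,\qquad x^\top d=\sum_Vq_V\sum_{i\in V\cap P}x_i .$$
If $V$ meets $P$, then $(K-I)_{-V}$ is a principal submatrix of a positive semidefinite matrix, so $q_V\ge0$. The other sets contribute nothing, and hence $D\succeq0$.

If moreover $K\succeq I$, then $P=[l]$, all $q_V$ are nonnegative, and they sum to $\det K$. In this case the Cauchy–Schwarz inequality gives $D\succeq dd^\top/\det K$.

For distinct $i,j\in P$, let $p_i,p_j$ be the components of $\phi_i,\phi_j$ orthogonal to the other $l-2$ vectors. Let $\operatorname{adj}K\succeq0$ be the adjugate of $K$. The Schur complement formula for determinants gives
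$$|p_i|^2=\frac{d_j}{D_{ij}},\qquad |p_j|^2=\frac{d_i}{D_{ij}},\qquad p_i^\top p_j=-\frac{(\operatorname{adj}K)_{ij}}{D_{ij}} .$$
These identities do not require $K$ to be invertible. They imply
$$(e_i^{-j})^\top e_j^{-i}=-\frac{(\operatorname{adj}K)_{ij}D_{ij}}{d_id_j}.$$
Taking $x_i=g_i/d_i$ and using $(\operatorname{adj}K)_{ii}=d_i$, we obtain
$$\sum_{i\in P}g_i^2-b=\sum_{i,j\in P}x_ix_j\,(\operatorname{adj}K)_{ij}D_{ij}.$$
The entrywise product of positive semidefinite matrices is positive semidefinite, so the right side is nonnegative. When $K\succeq I$, the same fact applied to $D-dd^\top/\det K$ shows that the right side is at least $g^\top(\operatorname{adj}K)g/\det K=a$. ∎

#### A.1.2 Constructing an Interpolant with Mean Zero

Let $n=m+k$ and $\chi_j=\mathbf 1\{K_j\succeq\lambda I\}$, which is nonincreasing in $j$. When $\chi_j=1$, let $e_i^{[j]}$ be the dual vector of $\phi_i$ among $\phi_1,\dots,\phi_j$, so that $|e_i^{[j]}|^2\le1/\lambda$. Otherwise, set $e_i^{[j]}=0$. Define the square-integrable vectors
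$$u_j=\sum_{i\le j}g_i\,e_i^{[j]},\qquad V_j=\mathbb E\big[g_{j+1}\,e_{j+1}^{[j+1]}\ \big|\ z_1,\dots,z_j\big].$$
They have three properties.

**Means.** By exchangeability, $\mathbb Eu_{j+1}=(j+1)\,\mathbb EV_j$.

**Inner products.** The vector $V_j$ is orthogonal to $\phi_1,\dots,\phi_j$. It is thus orthogonal to $u_j$, and also to $w$ when $j\ge m$. For $m\le j\le n$, we have $w^\top u_j=\sum_{i\le m}\beta_ig_i$, because $\beta\neq0$ forces $\chi_j=1$.

**Second moments.** Let $A_l$ and $B_l$ be the expectations of $a$ and $b$ when Lemma A.1 is applied to $z_1,\dots,z_l$. Then $\mathbb E|u_l|^2=A_l$. To compute $|V_j|^2$, represent its two factors using the independent points $z_{j+1}$ and $z_{j+2}$. This produces the term of $b$ indexed by $(j+1,j+2)$ for $l=j+2$, together with the indicator that both indices lie in $P$. By exchangeability,
$$\mathbb E|V_j|^2=\frac{B_{j+2}}{(j+1)(j+2)} .$$
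In particular, $A_l,B_l\ge0$, and Lemma A.1 gives $A_l+B_l\le l\|g\|^2/\lambda$.

Now define
$$\xi_j=\mathbf 1\{j>m\}\,u_j-\mathbf 1\{j<n\}\,(j+1)V_j,\qquad \xi=\frac1k\sum_{j=m}^n\xi_j .$$
The means telescope, so $\mathbb E\xi=0$. The inner products give $w^\top\xi=\sum_{i\le m}\beta_ig_i$. Since $u_j\perp V_j$,
$$\sum_{j=m}^n\mathbb E|\xi_j|^2=\sum_{l=m+1}^{n}A_l+\sum_{l=m+2}^{n+1}\frac{l-1}{l}B_l\le(k+1)\,\frac{n\|g\|^2}{\lambda},$$
because each of the $k+1$ values of $l$ contributes at most $n\|g\|^2/\lambda$. Hence
$$\mathbb E|\xi|^2\le \frac{k+1}{k^2}\sum_{j=m}^n\mathbb E|\xi_j|^2\le N\|g\|^2.$$
Finally, $\mathbb E\sum_i\beta_ig_i=\mathbb E[(w-\mathbb Ew)^\top\xi]$, and the Cauchy–Schwarz inequality proves Theorem 1. ∎

### A.2 Proof of Theorem 2

Take $\beta$ and $w$ from (2) on $G$, and set both to zero outside $G$. Then $\lambda|\beta|^2\le|w|^2\le\sum_i\beta_i\hat y_i$. This gives $|w|^2\le\sum_{i\le m}\hat y_i^2/\lambda$, so Theorem 1 applies. Define
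$$\bar w=\mathbb Ew,\qquad r=\hat y-\phi^\top\bar w,\qquad R=\|r\|,\qquad Y=\|\hat y\|,$$
and define $\sigma\ge0$ by $\mathbb E|w-\bar w|^2=N\sigma^2$.

Averaging over $w$ gives $r=\mathbb E[\mathbf 1_G(\hat y-\phi^\top w)]+\mathbb P(G^c)\,\hat y$ in $L^2(\mathcal D)$. Therefore
$$R\le\sqrt{2\mathcal E}+\delta Y. \tag{8}$$

Since $\mathbb E\sum_i\beta_i\phi_i^\top\bar w=|\bar w|^2$, admissibility and Theorem 1 with $g=r$ yield
$$N\sigma^2=\mathbb E|w|^2-|\bar w|^2\le\mathbb E\sum_i\beta_ir_i\le N\sigma R .$$
Thus $\sigma\le R$. Similarly, Theorem 1 with $g=\hat y$ yields
$$|\bar w|^2=\mathbb E|w|^2-N\sigma^2\le N\sigma(Y-\sigma).$$
As $\sigma(Y-\sigma)$ is increasing on $[0,Y/2]$, we conclude that
$$R<Y/2\quad\Longrightarrow\quad|\bar w|^2\le NR(Y-R). \tag{9}$$

**Deriving (5).** Suppose $R<Y/2$. We have $v^\top\bar w=Y^2-\langle\hat y,r\rangle\ge Y(Y-R)$. Squaring and using (9) gives $Y^2(Y-R)\le N|v|^2R$. Equivalently, $R/Y\ge(1+N|v|^2/Y^2)^{-1}$. In this case, and also when $R\ge Y/2$, (8) implies (5).

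**Deriving (6).** Theorem 1 applied to the function $Tg$ gives
$$\langle g,\phi^\top\bar w\rangle=\mathbb E\sum_i\beta_i\,(Tg)(z_i)\le N\sigma\|Tg\|\le NR\|Tg\| .$$
Adding $\langle g,r\rangle\le R\|g\|$ shows that $\langle g,\hat y\rangle\le R(\|g\|+N\|Tg\|)$. Together with (8), this proves (6). ∎

### A.3 Proof of Corollary 1

**Lemma A.2.** *If $\Lambda>0$ and $\mathbb P(\lambda_{\max}(K_j)\le\Lambda)\ge\varepsilon>0$, then*
$$\big\|\mathbb E[\mathbf 1\{|\phi|^2\le\Lambda\}\,\phi\phi^\top]\big\|\le \frac{2(1+\ln(1/\varepsilon))\,\Lambda}{j} .$$

*Proof.* For a unit vector $u$, let $\zeta_i=\mathbf 1\{|\phi_i|^2\le\Lambda\}(u^\top\phi_i)^2/\Lambda\in[0,1]$. If $\lambda_{\max}(K_j)\le\Lambda$, then $\sum_{i\le j}\zeta_i\le1$. Markov's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give
$$\varepsilon\le e\,(\mathbb Ee^{-\zeta_1})^j\le\exp(1-j\,\mathbb E\zeta_1/2).$$
Rearranging proves the claim. ∎

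Corollary 1 is trivial unless $\delta\le1/2$. In that case, Lemma A.2 gives $\|T\|\le2(1+\ln2)\Lambda/(m+1)$. With $k=1$, this implies $N\|T\|\le14\Lambda/\lambda$. Taking $g=\hat y$ in (6) completes the proof. ∎

### A.4 Proof of Theorem 3

Let $\varepsilon=m^{-1/4}$ and $H=1+\ln(1/\varepsilon)$, so that $H\le\min\{1/\varepsilon,\,2/\sqrt\varepsilon\}$. We may assume $\varepsilon\le1/4$, $\kappa_0\le1/\varepsilon$ and $\delta\le1/2$, since otherwise the right side of (7) is nonpositive for a suitable $C$. Below, $C$ denotes a universal constant that may change from line to line.

**Fixing the scale.** Let
$$\lambda=\inf\{s:\mathbb P(G,\ \lambda_{\min}(K_m)\le s)\ge\varepsilon\}\in(0,\infty),\qquad\Lambda=\kappa_0\lambda .$$
Then $\mathbb P(G,\ \lambda_{\min}(K_m)<\lambda)\le\varepsilon\le\mathbb P(G,\ \lambda_{\min}(K_m)\le\lambda)$. Since $\kappa\le\kappa_0$ on $G$, it follows that
$$\mathbb P(\lambda_{\max}(K_m)\le\Lambda)\ge\varepsilon,\qquad \mathbb P(\lambda_{\min}(K_m)\ge\lambda)\ge\tfrac12-\varepsilon\ge\varepsilon. \tag{10}$$
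The diagonal entries of $K_m$ are independent and lie between its extreme eigenvalues. By (10), each of the events $\{|\phi|^2>\Lambda\}$ and $\{|\phi|^2<\lambda\}$ therefore has probability at most $H/m$. The complement of $Z=\{\lambda\le|\phi|^2\le\Lambda\}$ thus has probability $\pi\le2H/m\le 2\varepsilon$.

**Adding a few points.** Let $h_j=\min\{\lambda,\lambda_{\min}(K_j)\}$, which is nonincreasing in $j$. For $j>m$, let $u$ be a unit eigenvector for $\lambda_{\min}(K_j)$. If $u_i^2\le1/2$ and $|\phi_i|^2\le\Lambda$, then the Rayleigh quotient of $u$ with its $i$-th entry deleted gives
$$\lambda_{\min}((K_j)_{-i})-\lambda_{\min}(K_j)\le\frac{u_i^2\,(|\phi_i|^2-\lambda_{\min}(K_j))}{1-u_i^2}\le2\Lambda u_i^2 .$$
Deleting any other index raises the truncated eigenvalue by at most $\lambda$, and at most one index has $u_i^2>1/2$. Averaging over $i$ and using exchangeability,
$$\mathbb E[h_{j-1}-h_j]\le\frac{2\Lambda+\lambda}{j}+\frac{\lambda H}{m}\le\frac{4\lambda}{\varepsilon m}.$$
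Take $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Summing over $j$ and applying Markov's inequality gives
$$\mathbb P(h_m-h_{m+k}>\varepsilon\lambda)\le\frac{8}{\varepsilon^3m}=8\varepsilon.$$
Consequently, $G'=G\cap\{K_{m+k}\succeq(1-\varepsilon)\lambda I\}$ has probability at least $1-\delta-9\varepsilon$. With $(1-\varepsilon)\lambda$ in place of $\lambda$, the constant (4) satisfies $N\le(1+C\varepsilon)m/\lambda$.

**Bounding the population gradient.** Let $g=\hat y\mathbf 1_Z$, $X_i=g_i\phi_i$ and $v_Z=\mathbb EX_1$, and let $\Gamma$ be the covariance of $X_1$. By Lemma A.2 and (10), both $|v_Z|^2$ and $\|\Gamma\|$ are at most $2H\Lambda/m$. Also, $\operatorname{tr}\Gamma\le\Lambda$.

The statistic $U=\sum_{i\ne j}X_i^\top X_j$, with $i,j\le m$, has mean $m(m-1)|v_Z|^2$ and variance
$$4m(m-1)^2\,v_Z^\top\Gamma v_Z+2m(m-1)\operatorname{tr}\Gamma^2\le20\,mH^2\Lambda^2 .$$
Hence $W=U-(\Lambda-\lambda)\sum_{i\le m}g_i^2$ has standard deviation at most $5H\Lambda\sqrt m$.

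Whenever $\lambda_{\max}(K_m)\le\Lambda$, we have
$$U=\Big|\sum_iX_i\Big|^2-\sum_ig_i^2|\phi_i|^2\le(\Lambda-\lambda)\sum_ig_i^2 .$$
Thus $\mathbb P(W\le0)\ge\varepsilon$, and Chebyshev's inequality forces $\mathbb EW\le5H\Lambda\sqrt{m/\varepsilon}\le10m\Lambda\varepsilon$. Writing $Y=\|\hat y\|\le1$, we obtain $(m-1)|v_Z|^2\le(\Lambda-\lambda)Y^2+10\Lambda\varepsilon$, and therefore
$$N|v_Z|^2\le(\kappa_0-1)Y^2+C\kappa_0\varepsilon. \tag{11}$$

**Combining the estimates.** Define $\bar w$, $r$ and $R$ as in Appendix A.2, using the event $G'$. We claim that
$$YR\ge Y^2/\kappa_0-C\varepsilon. \tag{12}$$
If $R\ge Y/2$, this holds because $\kappa_0\ge2$. Otherwise, note that
$$v_Z^\top\bar w=\langle g,\hat y\rangle-\langle g,r\rangle\ge Y(Y-R)-\pi .$$
Using $(x-\pi)_+^2\ge x^2-2\pi x$ for $x\ge0$, applying (9), and dividing by $Y-R$, we get
$$Y^2(Y-R)-2\pi Y\le N|v_Z|^2R.$$
By (11) and $R\le Y$, this implies $Y^2-2\pi\le\kappa_0YR+C\kappa_0\varepsilon$, which proves (12).

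Let $\mathcal E=\mathbb E[\mathbf 1_G\mathcal L_{\mathcal D}(f)]$ and $\rho=1/\kappa_0-\delta$, which we may assume to be positive. Since $G'\subseteq G$, (8) and (12) give $Y\sqrt{2\mathcal E}\ge\rho Y^2-C\varepsilon$. Finally,
$$2\mathcal E\ge2\rho Y\sqrt{2\mathcal E}-\rho^2Y^2\ge\rho^2Y^2-C\varepsilon ,$$
which is (7). ∎

### A.5 Proof of Theorem 4

Here $\hat y=s/2$ and $\mathcal L_0=1/8$. The training indices $J_1,\dots,J_m$ are distinct with probability at least $1-\binom m2m^{-3}\ge1-1/m$, and we work on this event.

*(a)* With $\mathbf s=(s_1,\dots,s_m)^\top$, we have
$$K_m=\lambda\Big(I+\frac{c-1}{m}\,\mathbf s\mathbf s^\top\Big).$$
Its eigenvalues are $\lambda c$ along $\mathbf s$ and $\lambda$ on $\mathbf s^\perp$, so $\kappa=c$. Gradient descent converges to $\beta=\mathbf s/(2\lambda c)$.

At a test point with an unseen index, the residual is $s/(2c)$ and the loss is $\mathcal L_0/c^2$. At a test point with $J=J_i$, the residual is $(s-s_i)/(2c)$ and the mean loss is $2\mathcal L_0/c^2$. The seen indices have total probability $m^{-2}$, which gives the formula.

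*(b)* Replacing $\mathbf s$ by $\mathbf s'$ leaves the spectrum unchanged. The prediction at a test point is now independent of its label, so the test error is at least $\operatorname{Var}(y)/2=\mathcal L_0$.

*(c)* For $\mathcal A_{c,\lambda}$,
$$\mathcal M_{\rm Trace}^2=\lambda\Big(1+\frac{c-1}{m}\Big),\qquad\mathcal M_{\rm Grad}^2=\frac{\lambda c}{4m}.$$
Choose $\lambda(c)=(1+(c-1)/m)^{-1}$ for the first metric and $\lambda(c)=1/c$ for the second. Then $\mathcal M$ is constant over the family, so (3) equals $c/\mathcal M$ plus a term independent of $c$. By (a), the final test error is proportional to $1/c^2$. ∎
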